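# The Logarithmic Price of Positivity for Nearly Low-Rank Poisson Intensities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Xie's theory of Poisson matrix recovery and completion treats intensity matrices that are nearly low-rank, meaning that their singular values decay or their nuclear norm is bounded. The truncated singular value decomposition (SVD) of such a matrix may have negative entries, and then it is not a Poisson intensity. We ask how much accuracy is lost when the rank-$k$ approximation must itself be nonnegative. For matrices whose smaller side is $d$, we show that the worst-case squared error increases by a factor of exact order $\log d$, for all ranks from $\log^{11}d$ up to a fixed power of $d$. The main contribution is the lower bound, which restricts only the signs of the entries of the approximation and allows arbitrary factors. We deduce sharp rates for both classes of Cao and Xie. We also show that rank-constrained Poisson maximum likelihood misses the optimal rate for matrix completion by a factor of order at least $\sqrt{\log d}$, even with the best fixed choice of rank.

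## I. Introduction

A low-rank model for count data, such as a photon-limited image or a table of network traffic, must meet two requirements. Its rank should be small, so that it can be estimated. Its entries must be nonnegative, since otherwise there is no Poisson likelihood.

Real intensities are only nearly low-rank. Cao and Xie [1] formalize this by polynomial decay of the singular values for matrix recovery, and by a nuclear norm bound for matrix completion. Both assumptions make the truncated SVD accurate, but neither makes it nonnegative. The analysis in [1] therefore projects the truncated matrix onto the feasible set. This suffices for the coding argument there, but it does not preserve the rank. It is natural to ask *whether a nearly low-rank intensity matrix is equally near to a low-rank intensity matrix*.

Approximation by nonnegative matrices of low rank has mainly been studied as a computational problem. Song and Ng [2] use alternating projections, and faster variants with local convergence guarantees appear in [3], [4]. These guarantees depend on the angle between the two constraint sets, and they do not bound the error in terms of the singular values. There are also many lower bounds for approximations with nonnegative *factors*, for example [5]. That constraint is much stronger, so those bounds do not apply here.

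The closest mathematical results concern approximation in the maximum norm. Inner products of $d$ unit vectors can be reproduced in dimension $k$ with entrywise error $O(\sqrt{\log d/k})$. See Carl and Pajor [6], Alon, Lee, Shraibman and Vempala [7], and Alon and Klartag [8], who also prove lower bounds for dimension reduction. There the logarithm comes from asking for accuracy in every entry, and it disappears when the error is averaged over the entries. Our problem lies in between: the error is averaged, and only the sign is controlled in every entry. To our knowledge, its worst-case rate has not been determined.

In this paper, we show that controlling the signs already costs the whole logarithm. On the unit ball of the nuclear norm, the worst-case squared error rises from order $1/k$ to order $(\log d)/k$. The upper bound is a short consequence of [6]. The lower bound uses a new sum-of-squares intensity, together with a dual witness that is adapted to the column space of the approximation.

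The result has a statistical consequence. Cao and Xie conjectured that the logarithmic gap between their bounds for completion is inherent to the Poisson problem. The norm estimates of McRae and Davenport [9] show that spectral estimators avoid such a gap. We prove that a gap does occur for maximum likelihood over low-rank intensities, which is the nonconvex problem relaxed in [1].

Section II sets up the problem, Section III states the bounds, and Section IV concludes. The proofs are in the appendices.

We write $d=\min\{d_1,d_2\}$ for a $d_1\times d_2$ matrix $M$. Its singular values are $\theta_1\ge\theta_2\ge\cdots$, and $M^{(k)}$ is its rank-$k$ truncated SVD, with $M^{(0)}=0$. The spectral, Frobenius, nuclear and entrywise $\ell_1$ norms are $\|M\|$, $\|M\|_F$, $\|M\|_*$ and $\|M\|_{1,1}$. The Euclidean norm is $|\cdot|$, the all-ones matrix is $\mathbf 1$, and the identity is $\mathrm{Id}$. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants. They are absolute unless stated otherwise.

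## II. Formulation

For a floor $\beta\ge0$, we compare
$$R_k(M)=\|M-M^{(k)}\|_F^2$$
with
$$R_k^\beta(M)=\min\{\|M-N\|_F^2:\ \operatorname{rank}N\le k,\ N_{ij}\ge\beta\ \text{for all }i,j\}.$$

### A. Matrix recovery

Let $0<q<1$. The nearly low-rank matrices of [1] with total intensity $I$, taken here with floor zero, form the class
$$\mathcal D_q=\{M:\ M_{ij}\ge0,\ \|M\|_{1,1}=I,\ \theta_j\le\varrho Ij^{-1/q}\ \text{for all }j\}.$$
Since $I/\sqrt{d_1d_2}\le\theta_1\le I$, we assume $2/\sqrt{d_1d_2}\le\varrho\le1$. Summing the squared singular values gives
$$R_k(M)\le C_q\varrho^2I^2k^{1-2/q}.\tag{1}$$

### B. Matrix completion

Let $\alpha\ge2\beta>0$ and $r\ge1$. The class used in [1] is
$$\mathcal S=\{M:\ \beta\le M_{ij}\le\alpha,\ \|M\|_*\le\alpha\sqrt{rd_1d_2}\}.$$
Since $R_k(M)\le\theta_{k+1}\|M\|_*\le\|M\|_*^2/k$, its members satisfy
$$\frac{R_k(M)}{d_1d_2}\le\frac{\alpha^2r}{k}.\tag{2}$$

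Each entry belongs to the observed set $\Omega$ independently with probability $m/(d_1d_2)$. We observe independent counts $Y_{ij}\sim\text{Poisson}(M_{ij})$ on $\Omega$, and we put $Y_{ij}=0$ elsewhere. The estimator of [1] maximizes
$$F_{\Omega,Y}(X)=\sum_{(i,j)\in\Omega}(Y_{ij}\log X_{ij}-X_{ij})$$
over $\mathcal S$. Its rank-constrained counterpart is
$$\widehat M_k\in\arg\max\{F_{\Omega,Y}(X):\ \operatorname{rank}X\le k,\ \beta\le X_{ij}\le\alpha\}.\tag{3}$$

### C. Choice of benchmark

We compare worst-case errors over classes, because the ratio for a single matrix can be large for a simple reason. Let $L_{ij}=(i-j)^2-1$ for $i,j\le d$, and let $M=L+\mathrm{Id}$. Then $M$ is nonnegative and $R_3(M)\le d$. If $N$ is nonnegative and has rank at most $k$, then $N-L$ has trace at least $d$ and rank at most $k+3$. Hence $\|M-N\|_F\ge d/\sqrt{k+3}-\sqrt d$. This error is still far below $\|M\|_*/\sqrt k$, so the example does not tell us whether (1) and (2) survive.

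## III. Performance Bounds

### A. General matrices

**Theorem 1 (Upper bound).** *If all entries of $M$ are at least $\beta\ge0$, then for all $\ell\ge0$ and $k\ge1$,*
$$R^\beta_{\ell+k}(M)\le C\,\frac{\log(e+d/k)}{k}\,\|M-M^{(\ell)}\|_*^2.\tag{4}$$
*Also, in every dimension,*
$$R_k^0(M)\le Ck^{-1/2}\|M\|_*^2.\tag{5}$$

Our main result shows that the logarithm is necessary.

**Theorem 2 (Lower bound).** *There are absolute constants $c_0,k_0>0$ such that, whenever $k_0\le k\le d^{c_0}$, some nonzero nonnegative $d_1\times d_2$ matrix $M$ of rank at most $Ck$ satisfies*
$$R_k^0(M)\ge c\,\frac{\min\{\log d,\ k^{1/11}\}}{k}\,\|M\|_*^2.$$

The idea of the proof is as follows. The entries of $M$ have the form
$$\sum_{i=1}^n(Gs_i-h_i)^2=\Big[nG^2-2G\sum_is_ih_i+n\Big]+\sum_i(h_i^2-1).$$
Here $n\asymp\log d$ in the main range, $G$ is a sum of $n$ signs, the $s_i$ are signs, and the $h_i$ are standard Gaussian. The bracket has rank below $k$. The last sum has rank of order $k$, but its typical size is only $\sqrt n$, so an unconstrained approximation can drop it.

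Dropping it creates negative entries of size $n$ at rare positions, where $|G|=1$ and each $h_i$ is biased toward $Gs_i$. Given any nonnegative $N$ of rank at most $k$, we construct a distribution on such positions. We choose its covariance so that the excess in the $h_i^2$ is invisible to the column space of $N$. Testing $N$ against this distribution forces a root mean square error of order $n$.

**Remark 1.** For $\log^{11}d\le k\le d^{c_0}$ and large $d$, the two theorems match. Some lower restriction on $k$ is needed, since (5) improves on (4) when $k\ll\log^2d$.

**Remark 2.** If the dimension is unrestricted, positivity changes the exponent. The supremum of $R_k^0(M)/\|M\|_*^2$ over all nonnegative matrices lies between $ck^{-10/11}$ and $Ck^{-1/2}$, whereas the SVD achieves $k^{-1}$.

### B. Matrix recovery

A fixed total intensity limits the number of rows that matter, which leads to an effective dimension.

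**Corollary 1.** *Let $d_*=\min\{d,\ k^{1/q-1}/\varrho\}$. If $\max\{k_0,\log^{11}d_*\}\le k\le d_*^{c_0}$, then*
$$\sup_{M\in\mathcal D_q}R_k^0(M)\asymp\varrho^2I^2k^{1-2/q}\log d_*,$$
*with constants depending only on $q$.*

**Remark 3.** Faster polynomial decay does not remove the loss relative to (1). For diffuse images, where $\varrho\asymp1/\sqrt{d_1d_2}$, the loss is of order $\log d$ for every $q<1$. For $\varrho=1$ and sufficiently small fixed $q$, it is of order $\log k$ in all large dimensions.

### C. Matrix completion

**Corollary 2.** *If $d$ is sufficiently large and $r\log^{11}d\le k\le d^{c_0}$, then*
$$\sup_{M\in\mathcal S}\frac{R_k^\beta(M)}{d_1d_2}\asymp\frac{\alpha^2r\log d}{k}.$$
*If also $\alpha\ge C\beta\log^2d$, the same holds with $R_k^0$ in place of $R_k^\beta$.*

**Theorem 3 (Rank-constrained likelihood).** *Fix $\alpha,\beta,r$, and let constants depend on them. Let $d_1=d_2=d$ be sufficiently large, and let $d\log^{22}d\le m\le d^{1+c_0}$. For every $1\le k\le m/d$, there is $M\in\mathcal S$ such that, with probability at least $1-C/d$, every solution of (3) satisfies*
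$$\frac{\|\widehat M_k-M\|_F^2}{d^2}\ge c\sqrt{\frac{d\log d}{m}}.$$
*In contrast, for every $M\in\mathcal S$, the truncated SVD of $(d^2/m)Y$ at rank $\lceil\sqrt{m/d}\,\rceil$ has squared error per entry at most $C\sqrt{d/m}$, with the same probability.*

**Remark 4.** The second assertion is a routine consequence of [9], included for comparison. Its rate has the order of the lower bound in [1, Theorem 3]. The condition $k\le m/d$ excludes only models with more parameters than expected observations.

## IV. Conclusions

In the worst case, a nearly low-rank intensity matrix is logarithmically farther, in squared error, from the low-rank intensities than the SVD bounds suggest. Rank-constrained likelihood inherits part of this loss.

Three questions remain open. We have not determined the rate for $k>d^{c_0}$, or the exact exponent in Remark 2. Also, our upper bounds preserve the floor but need not preserve the cap $\alpha$ or the total intensity $I$. The lower bounds remain valid when those constraints are added.

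## Appendix A. Proof of the Upper Bound

The next lemma is the Carl–Pajor bound on the Gelfand numbers of an operator from $\ell_1^t$ to a Hilbert space, stated for the Kolmogorov numbers of the adjoint.

**Lemma 1 ([6]).** *Given unit vectors $g_1,\dots,g_t$ in a Euclidean space and $k\ge1$, there is a subspace $U\subset\mathbb R^t$ of dimension less than $k$ with the following property. For every unit vector $h$, the vector $(\langle g_i,h\rangle)_{i\le t}$ is within $C\sqrt{\log(e+t/k)/k}$ of $U$ in the maximum norm.*

*Proof of Theorem 1.* Assume $d=d_1$, and let $E=M-M^{(\ell)}$. The SVD gives
$$E_{ij}=a_ib_j\langle g_i,h_j\rangle,\qquad\sum_ia_i^2=\sum_jb_j^2=\|E\|_*,$$
with $a_i,b_j\ge0$ and unit vectors $g_i,h_j$. By Lemma 1, some matrix $L$ of rank less than $k$ satisfies $|L_{ij}-\langle g_i,h_j\rangle|\le\delta$, where $\delta=C\sqrt{\log(e+d/k)/k}$. Put
$$N_{ij}=M^{(\ell)}_{ij}+a_ib_j(L_{ij}+\delta).$$
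Then $\operatorname{rank}N\le\ell+k$ and $0\le N_{ij}-M_{ij}\le2\delta a_ib_j$. This proves (4).

For (5) we first cluster the rows, as in weak regularity arguments. Discard zero rows and columns, and take $\ell=0$ and $\|M\|_*=1$. All $\langle g_i,h_j\rangle$ are then nonnegative. The matrix $\Sigma=\sum_jb_j^2h_jh_j^\top$ has trace one, so the set $\{\Sigma^{1/2}g_i\}$ has Gaussian width at most one. By Sudakov's inequality, it contains an $\varepsilon$-net of size at most $e^{C/\varepsilon^2}$.

Replace each $g_i$ by its representative in the net. This keeps the matrix nonnegative and changes it by at most $\varepsilon$ in Frobenius norm. The preceding construction, applied to the representatives, adds an error of at most $C/(\varepsilon\sqrt k)$. Take $\varepsilon=k^{-1/4}$. ∎

## Appendix B. Proofs of the Lower Bounds

The lower bounds rest on the following lemma. We use it first and prove it in Appendix C.

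**Lemma 2.** *There is an absolute constant $C_0\ge1$ such that the following holds for all sufficiently large odd $n$ and all integers $p$ with $n^{3/2}\le p\le e^n$. Put $b=n^2p^2$ and $d_0=\lceil e^{C_0n}\rceil$. There is a $d_0\times d_0$ matrix $M_0$ with entries in $[0,3n^3]$ such that*
$$\operatorname{rank}M_0\le4nb^2,\qquad\|M_0\|_*\le6nbd_0,$$
*and every nonnegative $N$ of rank at most $nb^2/200$ satisfies*
$$\|M_0-N\|_F\ge cnd_0.$$

*Proof of Theorem 2.* Set $c_0=1/(8C_0)$, and suppose $k_0\le k\le D^{c_0}$ for a real number $D$. Let $n$ be the largest odd integer not exceeding
$$\min\{(\log D)/(4C_0),\ k^{1/11}\}.$$
Let $p$ be the least positive integer with $nb^2=n^5p^4\ge200(k+1)$. If $k_0$ is large, then $n$ is large, $p^4\ge n^6$, and $p\le k\le e^n$. So Lemma 2 applies, and
$$nb^2\asymp k,\qquad d_0\le2D^{1/4},\qquad\frac{R^0_{k+1}(M_0)}{\|M_0\|_*^2}\ge\frac c{b^2}\asymp\frac nk.\tag{6}$$
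Take $D=d$ and pad $M_0$ with zeros. Restricting an approximation to the original block preserves nonnegativity and increases neither its rank nor its error. ∎

*Proof of Corollary 1.* Splitting the rank equally in (4) gives the upper bound with $\log d$ in place of $\log d_*$.

Next put $\varepsilon^2=\varrho^2k^{1-2/q}$, and approximate by zero every row whose sum is at most $\varepsilon^2I$. This costs at most $\varepsilon^2I^2$ in squared error. At most $\varepsilon^{-2}=k(k^{1/q-1}/\varrho)^2$ rows remain, and deleting rows does not increase singular values. Applying (4) to the remaining rows completes the upper bound.

For the lower bound, use (6) with $D=d_*$, so that $n\asymp\log d_*$. Let $K=5nb^2$, and rescale $M_0$ to a matrix $M_1$ with
$$\|M_1\|_*=2^{-1/q}\varrho IK^{1-1/q}.$$
Its rank is at most $K$, and $\theta_j(M_1)\le\|M_1\|_*/j$. Hence $\theta_j(M_1)\le\varrho I(2j)^{-1/q}$ for all $j$. Its total intensity is at most $d_0\|M_1\|_*\le I$, because $d_0\le d_*/2$ and $K\ge k$.

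Form a block diagonal $d_1\times d_2$ matrix from $M_1$ and a constant block that carries the remaining intensity. The constant block adds one singular value, of size at most $2I/\sqrt{d_1d_2}\le\varrho I$. The matrix therefore lies in $\mathcal D_q$, and (6) gives the claim. ∎

*Proof of Corollary 2.* The upper bound is (4) with $\ell=0$. For the lower bound, use (6) with $D=d$, so that $n\asymp\log d$. Put
$$\lambda=\frac{\alpha}{6n^3},\qquad\phi=\frac{\sqrt r\,n^2}{2b},\qquad t_i=\Big\lfloor\frac{\phi d_i}{d_0}\Big\rfloor.$$
We have $\phi^2\le rn^5/k\le1$ and $\phi d\ge cd/\sqrt k\ge d_0$.

Let $M$ be $\beta\mathbf 1$ plus a $t_1\times t_2$ array of copies of $\lambda M_0$, padded with zeros. Its entries lie in $[\beta,\alpha]$, and
$$\|M\|_*\le\beta\sqrt{d_1d_2}+6\lambda nbd_0\sqrt{t_1t_2}\le\alpha\sqrt{rd_1d_2}.$$
Thus $M\in\mathcal S$. If $N$ has rank at most $k$ and entries at least $\beta$, then $N-\beta\mathbf 1$ is nonnegative and has rank at most $k+1$. Applying Lemma 2 to each copy gives
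$$\|M-N\|_F^2\ge c\lambda^2n^2d_0^2t_1t_2\ge\frac{c\alpha^2rd_1d_2}{b^2}\asymp\frac{\alpha^2rd_1d_2\log d}{k}.$$

If $N$ is only nonnegative, its Frobenius error on each copy is at least $(c\lambda n-\beta)d_0$. This gives the same bound when $\alpha\ge C\beta\log^2d$. ∎

*Proof of Theorem 3.* We use the following case of [9, Lemma 4]. Suppose a $d\times d$ matrix has independent centered entries with uniformly subexponential tails and variances at most $Cm/d^2$. Then, with probability at least $1-C/d$, its spectral norm is at most
$$C\big(\sqrt{m/d}+\log^{3/2}d\big)\le C\sqrt{m/d}.\tag{7}$$

Let $k_*=\lceil\sqrt{(m/d)\log d}\,\rceil$. For $k\le k_*$, the lower bound holds deterministically, by Corollary 2 at rank $k_*$.

For $k_*<k\le m/d$, take $M=\lambda\mathbf 1$ with $\lambda=(\alpha+\beta)/2$. Let $Z$ equal $Y-M$ on $\Omega$ and zero elsewhere. Split the rows into $k$ groups of nearly equal size. This divides the matrix into $kd$ cells, one for each group and column.

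The sum of $Z$ over a cell has variance of order $m/(kd)\ge1$ and fourth moment at most $C(m/(kd))^2$. By Hölder's inequality, its mean absolute value is at least $c\sqrt{m/(kd)}$. The cells are independent. By Chebyshev's inequality, with probability at least $1-C/d$, the absolute cell sums add up to at least $c\sqrt{kdm}$, and $\sum Y_{ij}\le Cm$.

Define $X$ to be $\lambda\pm\delta$ on each cell, according to the sign of its sum. Here $\delta=c'\sqrt{kd/m}$, with $c'$ a small constant. Then $X$ is feasible for (3). Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$,
$$F_{\Omega,Y}(X)-F_{\Omega,Y}(M)\ge c\delta\sqrt{kdm}-C\delta^2m\ge ckd.$$
Optimality of $\widehat M_k$, concavity and (7) now give
$$ckd\le\lambda^{-1}\langle Z,\widehat M_k-M\rangle\le C\sqrt{m/d}\,\sqrt{k+1}\,\|\widehat M_k-M\|_F.$$
The squared error per entry is thus at least $ckd/m\ge c\sqrt{d\log d/m}$.

For the second assertion, let $T=(d^2/m)Y$. For every $k$,
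$$\|T^{(k)}-M^{(k)}\|_F\le2\sqrt{2k}\,\|T-M^{(k)}\|\le2\sqrt{2k}\,\big(\|T-M\|+\|M\|_*/k\big).$$
By (7), $\|T-M\|^2\le Cd^3/m$. Together with (2), this bounds the squared error per entry by $C(kd/m+1/k)$. ∎

## Appendix C. Proof of Lemma 2

We construct a kernel on a product of probability spaces, find witnesses for it, and then sample a finite matrix. Throughout, $n$ is sufficiently large and $K=5nb^2$. Note that $b\ge n^5$ and $K\le e^{5n}$.

### A. Preliminaries

For kernels $F(x,y)$, inner products and the norms $\|F\|_t$ refer to the product probability measure. A finite matrix is a kernel for the uniform measures. With independent copies $\tilde x,\tilde y$, define the box norm by
$$\|F\|_\square^4=\mathbb E\,F(x,y)F(x,\tilde y)F(\tilde x,y)F(\tilde x,\tilde y).$$
This is the Schatten 4-norm of the associated integral operator. We use four standard properties.

- **(B1)** It is at most $\|F\|_2$. It does not increase when $F$ is multiplied by the indicator of a set of rows or columns.
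- **(B2)** It is multiplicative for products of kernels that depend on independent groups of coordinates.
- **(B3)** If $\Delta$ has rank at most $K$, then $|\langle F,\Delta\rangle|\le K^{1/4}\|F\|_\square\|\Delta\|_2$.
- **(B4)** If $x=(x',x'')$ and $y=(y',y'')$ have independent parts, then $\|F\|_\square\le\sup_{x',y'}\|F(x',\cdot\,;y',\cdot)\|_\square$.

The last two follow from Hölder's inequality for Schatten norms.

For a tensor $A$ of order $j$ and a standard Gaussian vector $w$, let $\mathcal I_j(A)$ be the contraction of $A$ with the $j$th Hermite tensor of $w$. For example, $\mathcal I_2(A)=\langle A,ww^\top-\mathrm{Id}\rangle$. We have $\|\mathcal I_j(A)\|_2\le\sqrt{j!}\,|A|$.

**Lemma 3.** *Let $v=(v_1,\dots,v_n)$, with $v_i\in\mathbb R^b$ and $|v_i|\le2$. Let $Q$ be symmetric and block diagonal, with blocks satisfying $\|Q_i\|_F\le0.81$. The density $\rho_{v,Q}$ of $\mathcal N(v,\mathrm{Id}-Q)$ relative to $\mathcal N(0,\mathrm{Id})$ satisfies $\mathbb E\rho_{v,Q}^{2.1}\le C^n$. Its Hermite component of degree $j$ is*
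$$\sum_{0\le l\le j/2}\frac{(-1/2)^l}{l!\,(j-2l)!}\,\mathcal I_j\big(v^{\otimes(j-2l)}\otimes Q^{\otimes l}\big).\tag{8}$$

*Proof.* Diagonalize each block. A coordinate with mean $\nu$ and variance $1-\lambda$ contributes the factor
$$\big[(1-\lambda)^{1.1}(1+1.1\lambda)\big]^{-1/2}\exp\Big(\frac{1.155\,\nu^2}{1+1.1\lambda}\Big)$$
to the moment. For $|\lambda|\le0.81$, this is at most $e^{C(\lambda^2+\nu^2)}$, because the terms linear in $\lambda$ cancel in the bracket. Multiplying these factors gives the moment bound. Formula (8) follows by expanding in $t$ the identity
$$\mathbb E\big[\rho_{v,Q}(w)e^{\langle t,w\rangle-|t|^2/2}\big]=e^{\langle t,v\rangle-t^\top Qt/2}.\qquad∎$$

### B. The kernel

A row is $x=(z,z',w)$. Here $z,z'$ are uniform in $\{\pm1\}^{n\times p}$, and $w=(w_1,\dots,w_n)$ is standard Gaussian in $(\mathbb R^b)^n$.

A column is $y=(a,a',u)$. Here $a,a'$ are uniform in $\{1,\dots,p\}^n$, and $u=(u_1,\dots,u_n)$ consists of uniform unit vectors in $\mathbb R^b$. All components are independent. Set
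$$\sigma_i=z_{i,a_i},\qquad G=\sum_i\sigma_i,\qquad s_i=z'_{i,a'_i},\qquad h_i=\langle u_i,w_i\rangle,$$
$$f(x,y)=\sum_{i=1}^n(Gs_i-h_i)^2.$$
Letting the column select signs from a table held by the row makes the high-degree part of a witness spectrally small. This device comes from the pattern matrix method [10].

Let $\mathcal X$ be the set of rows with $|w_i|^2\le2b$ for all $i$. The chi-square tail bound gives $\mathbb P(\mathcal X^c)\le ne^{-b/8}$.

Let $e_a\in\mathbb R^{n\times p}$ be the indicator of the positions $(i,a_i)$, and let $z'_i$ be the $i$th row of $z'$. Then $Gs_i-h_i=\langle A_i(x),B_i(y)\rangle$, where
$$A_i=(\sqrt n\,z\otimes z'_i,\ w_i),\qquad B_i=(e_a\otimes e_{a'_i}/\sqrt n,\ -u_i).$$
These vectors have dimension at most $2b$. Also $|B_i|^2=2$, and $|A_i|^2\le3b$ on $\mathcal X$. Therefore
$$f=\big\langle(A_i\otimes A_i)_i,\ (B_i\otimes B_i)_i\big\rangle\tag{9}$$
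is an inner product in dimension at most $4nb^2$. On $\mathcal X$, its two factors have norms at most $3b\sqrt n$ and $2\sqrt n$.

### C. The witness

Let $\mathcal V$ be the space of symmetric block diagonal matrices with $n$ blocks of size $b$, equipped with the Frobenius inner product. Define
$$\tau(x)=(w_iw_i^\top-\mathrm{Id})_{i\le n}\in\mathcal V.$$

Fix an orthogonal projection $\Pi$ on $\mathcal V$ of rank at most $nb^2/200$. Write $\Pi_{ij}$ for its part from block $j$ to block $i$, and let
$$J=\{i:\operatorname{tr}\Pi_{ii}\le b^2/8\}.$$
The traces sum to the rank, so $|J|\ge0.96n$. For each column, put $v_i=1.1u_i$ if $i\in J$, and $v_i=0$ otherwise. Define
$$\xi=(v_iv_i^\top)_{i\le n},\qquad Q=\Pi\xi,\qquad\Phi(x,y)=\tfrac12\langle\xi-Q,\tau(x)\rangle.$$
Let $\mathcal Y$ be the set of columns with $\|Q_i\|_F\le2/3$ for all $i$. For $x\in\mathcal X$ and any operator $T$ on $\mathcal V$, the Cauchy–Schwarz inequality gives
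$$\tfrac12|\langle T\xi,\tau(x)\rangle|\le2nb\|T\|.\tag{10}$$

**Lemma 4.** *For each such $\Pi$, there is a kernel $\bar\mu\ge0$ such that $W=1_{\mathcal X}1_{\mathcal Y}(\bar\mu-\Phi)$ satisfies*
$$\langle W,f\rangle\le-0.11n.$$
*Moreover, $W=\chi+\psi$, where*
$$\|\chi\|_2\le C,\qquad\|\psi\|_\square^4\le C/K,\qquad|\chi|,|\psi|\le e^{Cn}.$$
*The constants do not depend on $\Pi$.*

*Proof.* **Step 1: most columns lie in $\mathcal Y$.** For symmetric $A$,
$$\mathbb E(u_j^\top Au_j)^2=\frac{2\|A\|_F^2+(\operatorname{tr}A)^2}{b(b+2)}.$$
So the covariance operator of $u_ju_j^\top$ has norm at most $2/b^2$. Since $\mathbb Eu_ju_j^\top=\mathrm{Id}/b$, independence gives
$$\mathbb E\|Q_i\|_F^2\le1.21^2\Big(\frac nb+\frac2{b^2}\sum_{j\in J}\|\Pi_{ij}\|_F^2\Big).$$

The identity $\Pi^2=\Pi$ implies $\sum_j\|\Pi_{ij}\|_F^2=\operatorname{tr}\Pi_{ii}$. For $i\in J$, the sum over $J$ is therefore at most $b^2/8$. For $i\notin J$, it is at most
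$$\operatorname{tr}(\Pi_{ii}-\Pi_{ii}^2)\le b(b+1)/8,$$
because each block of $\mathcal V$ has dimension $b(b+1)/2$. In both cases $\mathbb E\|Q_i\|_F\le0.61$.

The function $u\mapsto\|Q_i\|_F$ is $2.42$-Lipschitz. By the Poincaré inequality on a product of spheres, its variance is at most $C/b$. Chebyshev's inequality and a union bound give $\mathbb P(\mathcal Y^c)\le Cn/b$.

**Step 2: negative correlation.** Since $n$ is odd, we may define
$$\gamma=\frac{1\{|G|=1\}}{\mathbb P(|G|=1)},$$
which satisfies $\gamma\le C\sqrt n$ and $\|\gamma\|_2^4\le Cn$. Write $v^s=(s_iv_i)_i$. For $y\in\mathcal Y$, put
$$\mu(x,y)=\gamma\,\rho_{Gv^s,Q}(w).$$
This is a probability density in $x$. Under it $G=\pm1$. Given $z,z'$, the variable $h_i$ has mean $Gs_i\langle u_i,v_i\rangle$ and variance $1-u_i^\top Q_iu_i$. Therefore
$$\mathbb E_x[\mu f]=\sum_i\big(2-2\langle u_i,v_i\rangle+u_i^\top(\xi_i-Q_i)u_i\big).$$

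The kernel $\Phi$ has Hermite degree two in $w$, so it correlates only with the terms $h_i^2$ of $f$. This gives $\mathbb E_x[\Phi f]=\sum_iu_i^\top(\xi_i-Q_i)u_i$. Subtracting, we obtain
$$\mathbb E_x[(\mu-\Phi)f]=2n-2.2|J|\le-0.112n\qquad(y\in\mathcal Y).\tag{11}$$

**Step 3: the sign variables.** Put $\gamma_+=\gamma$ and $\gamma_-=G\gamma$. These are the even and odd parts of $1\{G=1\}/\mathbb P(G=1)$, as a function of $\sigma$. When $G=1$,
$$\prod_i(1+t\sigma_i)=(1+t)(1-t^2)^{(n-1)/2}.$$
By symmetry, the squared Fourier coefficients of $\gamma_++\gamma_-$ at level $j$ therefore sum to
$$\binom{(n-1)/2}{\lfloor j/2\rfloor}^2\Big/\binom nj.$$
Let the superscripts "lo" and "hi" denote levels at most $7$ and at least $8$. The formula gives
$$\|\gamma_+^{\rm lo}\|_2\le C,\qquad\|\gamma_-^{\rm lo}\|_2\le C/\sqrt n.\tag{12}$$

Suppose a function $g(\sigma)$ has no Fourier levels below $t$. The inner product of its columns $a$ and $\tilde a$ is
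$$\sum_T\hat g(T)^2\,1\{a_i=\tilde a_i\text{ for all }i\in T\}.$$
This lies in $[0,\|g\|_2^2]$ and has mean at most $p^{-t}\|g\|_2^2$. Hence $\|g\|_\square^4\le p^{-t}\|g\|_2^4$. Recall that $K=5n^5p^4$ and $p^4\ge n^6$, and note that $\gamma_+-1$ has no levels below two. We obtain
$$\|\gamma_\pm^{\rm hi}\|_\square^4\le\frac{Cn}{p^8}\le\frac CK,\qquad\|\gamma_\pm\|_\square\le C,\qquad\|\gamma_+-1\|_\square^4\le\frac C{p^2}.\tag{13}$$

**Step 4: the Gaussian variables.** For every column, let $H_j$ be the polynomial (8) with parameters $(v^s,Q)$. Then
$$H_0=1,\qquad H_1=\sum_is_i\langle v_i,w_i\rangle,\qquad H_2=\Phi+\Theta,$$
where
$$\Theta=\sum_{i<j}s_is_j\langle v_i,w_i\rangle\langle v_j,w_j\rangle.$$

Fix $s$. The vector $v^s$ is a linear function of $u$, with operator norm at most $1.1$. The matrix $Q$ is a linear function of $u\otimes u$, with operator norm at most $1.21$. Thus $H_j=T_j(u^{\otimes j})$ for a linear map $T_j$ into Gaussian $L_2$ with
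$$\|T_j\|\le1.1^j\sqrt{j!}\sum_l\frac{2^{-l}}{l!\,(j-2l)!}\le5^j.$$
For the last inequality, the sum is the coefficient of $t^j$ in $e^{t+t^2/2}$. Taking $t=\sqrt j$ bounds it by $e^{3j/2}j^{-j/2}$.

The operator $\varphi\mapsto\mathbb E[\varphi(u)u^{\otimes j}]$ has Schatten 4-norm $(\mathbb E\langle u,\tilde u\rangle^{2j})^{1/4}$. The variables $\langle u_i,\tilde u_i\rangle$ are independent and symmetric, and their even moments are at most those of $\mathcal N(0,1/b)$. Hence $\mathbb E\langle u,\tilde u\rangle^{2j}\le(2jn/b)^j$. Composing with $T_j$ and using (B4) gives
$$\|H_j\|_\square\le(1250jn/b)^{j/4}\qquad(j\ge1).$$
Since $b\ge n^5$, these bounds decrease by a factor of at least two at each step up to $j=n^2$. The same argument applies to $\Phi$, which is a linear image of $u\otimes u$ under a map of norm at most one. So
$$\|H_1\|_\square\le C,\qquad\|\Phi\|_\square^4\le\frac{Cn^2}{b^2},\qquad\Big(\sum_{j=3}^{n^2}\|H_j\|_\square\Big)^4\le\frac{Cn^3}{b^3}\le\frac CK.\tag{14}$$

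Two columns of $\Theta$ have inner product $\sum_{i<j}t_it_j$, where $t_i=1\{a'_i=\tilde a'_i\}\langle v_i,\tilde v_i\rangle$. The $t_i$ are independent and centered, with variance at most $C/(pb)$. Since $p^2\ge n^3$,
$$\|\Theta\|_\square^4\le\frac{Cn^2}{p^2b^2}\le\frac CK.\tag{15}$$

For $y\in\mathcal Y$, Lemma 3 also applies to the parameters $(1.1v^s,1.21Q)$. By (8), the Hermite components of that density are $1.1^jH_j$. Consequently
$$\sum_{j>n^2}\mathbb E_wH_j^2\le C^n\,1.1^{-2n^2}.\tag{16}$$

**Step 5: decomposition and truncation.** For $y\in\mathcal Y$, formula (8) gives $\mu=\sum_jG^j\gamma H_j$. Here $G^j\gamma$ is $\gamma_+$ for even $j$ and $\gamma_-$ for odd $j$. Hence
$$\begin{aligned}\mu-\Phi={}&\big[\gamma_+^{\rm lo}+\gamma_-^{\rm lo}H_1\big]+\gamma_+^{\rm hi}+\gamma_-^{\rm hi}H_1\\&+(\gamma_+-1)\Phi+\gamma_+\Theta+\sum_{j\ge3}G^j\gamma H_j.\end{aligned}$$

Let $\chi$ be the bracket multiplied by $1_{\mathcal X}1_{\mathcal Y}$. Since $\|H_1\|_2\le1.1\sqrt n$, independence and (12) give $\|\chi\|_2\le C$.

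After multiplication by $1_{\mathcal X}1_{\mathcal Y}$, the remaining terms have total box norm at most $CK^{-1/4}$. For degrees up to $n^2$, this follows from (B1), (B2) and (13)–(15). For higher degrees, it follows from (B1), (16) and $K\le e^{5n}$.

Set $\bar\mu=\min\{\mu,e^{C_1n}\}$ on $\mathcal Y$, and zero elsewhere. By Lemma 3, a large absolute constant $C_1$ ensures that
$$\mathbb E_x(\mu-\bar\mu)^2\le e^{-0.1C_1n}\,\mathbb E_x\mu^{2.1}\le e^{-4n}\qquad(y\in\mathcal Y).$$
By (B1), $\psi=W-\chi$ therefore satisfies $\|\psi\|_\square^4\le C/K$.

Since $\|f\|_4\le Cn^3$, replacing $\mu$ by $\bar\mu$ changes the correlation with $f$ by $o(1)$. Removing the rows outside $\mathcal X$ changes it by at most
$$\mathbb P(\mathcal X^c)^{1/4}\,\|f\|_4\,\big(e^{C_1n}+\|\Phi\|_2\big)=o(1).$$
Step 1 and (11) now give $\langle W,f\rangle\le-0.11n$.

Finally, the pointwise bounds follow from (10), from $|\gamma_\pm^{\rm lo}|\le C2^{n/2}$, and from $|H_1|\le2n\sqrt b$ on $\mathcal X$. ∎

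### D. Passing to a finite matrix

*Proof of Lemma 2.* Put $\varepsilon=1/(12n^2b^2)$. Within the set of orthogonal projections on $\mathcal V$ of rank at most $nb^2/200$, choose an $\varepsilon$-net in operator norm. Since $\dim\mathcal V\le K$, the volume bound gives a net of size at most $(3/\varepsilon)^{K^2}$.

For each member of the net, take $W,\chi,\psi$ from Lemma 4. All these kernels, and $1_{\mathcal X}f$, are bounded by a common $B=e^{Cn}$.

Draw $d_0$ rows and $d_0$ columns independently, and let $M_0$ be the resulting matrix of values of $f$. Consider the empirical versions of
$$\langle W,f\rangle,\qquad\|\chi\|_2^2,\qquad\|\psi\|_\square^4.$$
Changing one row or column changes each of them by at most $4B^4/d_0$. The first two are unbiased. The third has bias at most $4B^4/d_0$, which comes from repeated indices. By McDiarmid's inequality, each deviates from its mean by more than $1/(2K)$ with probability at most
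$$2\exp\big(-d_0/(64K^2B^8)\big).$$
Take $d_0=\lceil e^{C_0n}\rceil$ with $C_0$ large. With probability $1-o(1)$, all three quantities are then within $1/K$ of their population values, simultaneously over the net.

Also with probability $1-o(1)$, every sampled row lies in $\mathcal X$, and every sampled pair has $\sum_ih_i^2\le n^2$. Indeed, the probability of failure is at most
$$d_0ne^{-b/8}+d_0^2\,2^{n/2}e^{-n^2/4}.$$

Fix a sample with all these properties. The entries of $M_0$ are at most $2n^3+2n^2\le3n^3$. The factorization (9) gives the stated bounds on its rank and nuclear norm. From now on, all kernel norms and inner products are empirical. In particular, (9) gives $\|M_0\|_2\le6nb$.

Let $N$ be any nonnegative matrix of rank at most $nb^2/200$. Let $\Pi_0$ be the orthogonal projection onto the span of the vectors
$$\sum_xN(x,y)\,\tau(x)\in\mathcal V,$$
one for each sampled column $y$. This span is a linear image of the column space of $N$, so $\operatorname{rank}\Pi_0\le nb^2/200$. Choose $\Pi$ in the net with $\|\Pi-\Pi_0\|\le\varepsilon$, and take the objects $\xi,\Phi,\bar\mu,W$ associated with $\Pi$.

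By the definition of $\Pi_0$, every column satisfies
$$\sum_xN(x,y)\,\big\langle(\mathrm{Id}-\Pi_0)\xi(y),\tau(x)\big\rangle=0.$$
Together with (10), this gives $|\langle1_{\mathcal Y}\Phi,N\rangle|\le2nb\varepsilon\|N\|_2$. Since both $\bar\mu$ and $N$ are nonnegative,
$$\langle W,N\rangle\ge-2nb\varepsilon\|N\|_2\ge-1-\|N-M_0\|_2.$$

On the other hand, $\langle W,M_0\rangle\le-n/10$, and $N-M_0$ has rank at most $K$. Property (B3) yields
$$\begin{aligned}\frac n{10}-1-\|N-M_0\|_2&\le\langle W,N-M_0\rangle\\&\le\big(\|\chi\|_2+K^{1/4}\|\psi\|_\square\big)\|N-M_0\|_2\\&\le C\|N-M_0\|_2.\end{aligned}$$
Therefore $\|N-M_0\|_F=d_0\|N-M_0\|_2\ge cnd_0$. ∎
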